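# A SHORT PROOF OF THE CONTRAST THEOREM FOR SIMULTANEOUS BLIND SOURCE EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruces, Cichocki and Amari showed that $E$ out of $N$ independent sources can be extracted at once by maximizing the sum of a strictly convex non-Gaussianity index over $E$ uncorrelated outputs of unit variance. The result requires the $E$ largest source indices to be positive and strictly larger than the rest. Their proof relies on Poincaré's separation theorem and on the equality case of a trace maximization. We give a complete proof in which the only auxiliary inequality is that a variance is non-negative. Following a device of Ky Fan, we subtract a constant from the index, after which each source can be treated separately. The same argument describes the global maxima when the $E$-th index is positive but tied with the next one.

## 1. INTRODUCTION

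In Blind Source Extraction (BSE) one observes a linear mixture of $N$ independent signals and wants only $E$ of them. The two extreme cases are classical: $E=1$ belongs to Projection Pursuit [1], and $E=N$ to Independent Component Analysis [2]. Cruces, Cichocki and Amari [3, Theorem 1] covered every $E$ with a single criterion, the sum of a strictly convex index over the whitened outputs. If the $E$ largest source indices are positive and separated from the others, its global maxima recover the corresponding sources.

The proof in [3] bounds the criterion by the trace of a compressed diagonal matrix and bounds each eigenvalue of that matrix by interlacing. It then appeals to a description of the subspaces on which the trace is largest. This is the only proof of the general statement that we know, although we have not examined the full text of the related papers [4, 5]. More recent results concern special cases. Virta, Nordhausen and Oja [6, Theorem 5.1] obtain the upper bound for a cumulant index when all the discarded sources are Gaussian. The case $E=N$ for a Wasserstein index is treated in [7, 8].

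In this paper we show that the general case costs hardly more than the case $E=N$. Subtracting a constant from the index changes neither its convexity nor the maximizers of the criterion. A suitable constant makes the wanted sources non-negative and the unwanted ones negative, and both the bound and its equality case can then be read off term by term.

The subtraction is not our idea. Fan [9] used it, together with Bessel's inequality, to prove his maximum principle for sums of eigenvalues. It also underlies a decomposition of the excess risk of principal component analysis due to Reiss and Wahl [10, Lemma 2.6]. Our contribution is to apply it directly to the index, so that no eigenvalue problem arises.

Section 2 fixes the model. Section 3 states and proves the theorem. Section 4 compares the two proofs and treats tied indices, and section 5 concludes.

## 2. SIGNAL MODEL AND NOTATION

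A real random variable is called *normalized* if it has zero mean and unit variance. Let $\mathbf S=[S_1,\dots,S_N]^T$ have independent normalized components. After prewhitening, the observations are $\mathbf X=\mathbf A\mathbf S$ with $\mathbf A$ orthogonal. For $1\le E\le N$, an $E\times N$ matrix $\mathbf U$ produces the outputs

$$\mathbf Y=\mathbf U\mathbf X=\mathbf G\mathbf S,\qquad \mathbf G=\mathbf U\mathbf A. \tag{1}$$

Since $\mathbf A$ is invertible, choosing $\mathbf U$ is the same as choosing $\mathbf G$. From (1) we have $\operatorname{Cov}(Y_i,S_j)=G_{ij}$. We impose $\operatorname{Cov}(\mathbf Y)=\mathbf I_E$, so in particular $\sum_jG_{ij}^2=1$ for each $i$. The total power that source $j$ delivers to the outputs will be written

$$w_j=\sum_{i=1}^E G_{ij}^2 . \tag{2}$$

## 3. THE CRITERION FOR SIMULTANEOUS EXTRACTION

As in [3], which follows Huber [1], let $\psi$ assign a real index to the distribution of a normalized random variable, with the following properties:

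1. $\psi$ is affine invariant. In particular, $\psi(-Y)=\psi(Y)$.

2. $\psi\ge0$, and $\psi$ vanishes at the Gaussian distribution.

3. For every unit vector $(g_1,\dots,g_N)$,
$$\psi\Big(\sum_{j=1}^N g_jS_j\Big)\le\sum_{j=1}^N g_j^2\,\psi(S_j). \tag{3}$$
The inequality is strict if the combination involves at least two sources and all the sources involved have non-zero index.

The next statement is Theorem 1 of [3]. We display the signs of the outputs, which are implicit there and which property 1 leaves undetermined. For $E=N$ the condition involving $S_{E+1}$ is void.

**Theorem 1** *Let $\psi$ have properties 1–3, and suppose that $\psi(S_E)>0$ and*

$$\psi(S_1)\ge\dots\ge\psi(S_E)>\psi(S_{E+1})\ge\dots\ge\psi(S_N). \tag{4}$$

*Then the criterion*

$$\Psi(\mathbf Y)=\sum_{i=1}^E\psi(Y_i)\quad\text{subject to}\quad \operatorname{Cov}(\mathbf Y)=\mathbf I_E \tag{5}$$

*is a contrast for the first $E$ sources. That is, its global maximum is $\sum_{j=1}^E\psi(S_j)$, and this value is attained if and only if $\mathbf Y=[S_1,\dots,S_E]^T$ up to the order and the signs of the components.*

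**Proof:** Each power satisfies $0\le w_j\le1$, because

$$0\le\operatorname{Var}\Big(S_j-\sum_{i=1}^E G_{ij}Y_i\Big)=1-2w_j+w_j=1-w_j. \tag{6}$$

Put $t=\psi(S_E)$ and $c_j=\psi(S_j)-t$, so that $c_j\ge0$ for $j\le E$ and $c_j<0$ for $j>E$. The rows of $\mathbf G$ are unit vectors, so (3) reads $\psi(Y_i)-t\le\sum_jG_{ij}^2c_j$. Summing over $i$ gives the first inequality in

$$\Psi(\mathbf Y)-Et\;\le\;\sum_{j=1}^N w_jc_j\;\le\;\sum_{j=1}^E c_j\;=\;\sum_{j=1}^E\psi(S_j)-Et. \tag{7}$$

The second holds term by term: $w_jc_j\le c_j$ for $j\le E$, and $w_jc_j\le0$ for $j>E$.

Suppose that equality holds throughout (7). The second inequality forces $w_j=0$ for $j>E$, so the outputs involve only $S_1,\dots,S_E$, whose indices are positive. The first forces equality in (3) for every output. By property 3, each output is therefore one of these $E$ sources, up to sign. The outputs are uncorrelated, so no source is repeated. Conversely, every such $\mathbf Y$ satisfies the constraint and attains the bound, by property 1. $\square$

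## 4. COMPARISON AND EXTENSION TO TIED INDICES

The proof above and the proof in [3] both begin with the convexity of $\psi$ and end with its strictness, which are hypotheses of the theorem. In between, [3] takes three steps:

- It writes the bound as $\operatorname{trace}(\mathbf G\boldsymbol\Lambda\mathbf G^T)$, where $\boldsymbol\Lambda=\operatorname{diag}(\psi(S_j))$, and passes to the eigenvalues of $\mathbf G\boldsymbol\Lambda\mathbf G^T$.
- It bounds these eigenvalues by Poincaré's separation theorem, whose usual proof needs the spectral theorem and the min-max principle.
- It uses the fact that the trace is maximal only when the rows of $\mathbf G$ span the leading eigenspace of $\boldsymbol\Lambda$. This needs an argument beyond the interlacing inequalities, and it is stated there without proof.

Quoting Fan's principle with its equality case would shorten these steps only by moving them into the citation. Here they are replaced by the one-line computation (6), which is Bessel's inequality, and by the signs of the $c_j$. The equality case needs no further tool.

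The strict inequality in (4) played no part in proving (7). The same lines therefore determine the maxima when it is dropped.

**Theorem 2** *Let $\psi$ have properties 1–3, and suppose that $\psi(S_1)\ge\dots\ge\psi(S_N)$ and $t=\psi(S_E)>0$. Then the global maximum of (5) is $\sum_{j=1}^E\psi(S_j)$. It is attained if and only if the outputs are, up to sign, $E$ distinct sources that include every source of index greater than $t$ and none of index less than $t$.*

**Proof:** We still have $c_j\ge0$ for $j\le E$ and $c_j\le0$ for $j>E$, so (7) holds. Equality forces $w_j=0$ when $c_j<0$, and $w_j=1$ when $c_j>0$. Thus every source of index greater than $t$ reaches the outputs, and every source that reaches them has index at least $t>0$. Property 3 and decorrelation show, as before, that the outputs are distinct sources up to sign. Conversely, for such a selection $\Psi(\mathbf Y)-Et$ is the sum of all the positive $c_j$, which equals $\sum_{j\le E}c_j$. $\square$

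## 5. CONCLUSIONS

We have proved the contrast theorem of [3] under its original hypotheses, for every $1\le E\le N$ and without quoting any result of matrix analysis. Once the index is measured from the level of the $E$-th source, it is enough to know that no source can deliver more than unit power to a set of whitened outputs. The argument also covers ties at that level, provided the level is positive. These results concern global maxima only. The stability of the gradient algorithms studied in [3] is a separate question.

## REFERENCES

[1] P. J. Huber, "Projection pursuit," *Annals of Statistics*, vol. 13, pp. 435–475, 1985.

[2] P. Comon, "Independent component analysis, a new concept?," *Signal Processing*, vol. 36, pp. 287–314, 1994.

[3] S. Cruces, A. Cichocki, and S. Amari, "Criteria for the simultaneous blind extraction of arbitrary groups of sources," in *Proc. 3rd Int. Conf. on Independent Component Analysis and Blind Signal Separation*, San Diego, 2001.

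[4] S. Cruces, A. Cichocki, and S. Amari, "The minimum entropy and cumulants based contrast functions for blind source extraction," in *Bio-Inspired Applications of Connectionism (IWANN 2001)*, Lecture Notes in Computer Science, vol. 2085, Springer, 2001.

[5] S. Cruces-Alvarez, A. Cichocki, and S. Amari, "From blind signal extraction to blind instantaneous signal separation: criteria, algorithms, and stability," *IEEE Transactions on Neural Networks*, vol. 15, pp. 859–873, 2004.

[6] J. Virta, K. Nordhausen, and H. Oja, "Projection pursuit for non-Gaussian independent components," arXiv:1612.05445, 2016.

[7] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[8] F. Laplante, C. Ambroise, and P. Humbert, "Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian," arXiv:2607.12832, 2026.

[9] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations. I," *Proc. Nat. Acad. Sci. U.S.A.*, vol. 35, pp. 652–655, 1949.

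[10] M. Reiss and M. Wahl, "Non-asymptotic upper bounds for the reconstruction error of PCA," arXiv:1609.03779.
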